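# The Price of Two-Step Density-Difference Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much is lost when the difference of two probability densities is estimated by fitting each sample separately and subtracting? We answer this question for arbitrary fitting procedures and arbitrary bounded densities. If the difference lies in a class of $M$ functions, a single-shot estimator has squared $L^2$-risk $O(\log M/n)$. We construct a two-step estimator with risk $O(\sqrt{\log M/n})$, even though neither density can be estimated uniformly, and prove that the square root is unavoidable. We then determine the two-step minimax risk, up to logarithms, for every bounded class that is closed under sign changes and shrinkage of coefficients in a finite Fourier or wavelet system. On Besov balls, two-step estimators are no better than linear ones and cannot adapt to smoothness. On Barron classes in high dimension, the single-shot, two-step and linear rate exponents approach $1/2$, $1/3$ and $0$.

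**Keywords:** density difference, two-step estimation, minimax rate, aggregation, adaptation.

## 1 Introduction

Many statistical targets are built from two unknown objects. A familiar piece of advice is to aim at the target without estimating the objects on the way (Vapnik, 1998). Turning this advice into a theorem requires a bound on *all* procedures that treat the objects separately. For classification, Goldberg (2006) formalized such procedures, and Long et al. (2007) found a problem that separates generative from discriminative learning.

Sugiyama et al. (2012) applied the advice to the density difference $f=p-p'$. They proposed the least-squares density-difference (LSDD) estimator and proved a nearly optimal rate that depends only on the smoothness of $f$. However, the estimator in their theorem is linear in the difference of the empirical measures, so it is itself a two-step estimator. Their evidence against two-step estimation concerns kernel density estimators, as do the studies of joint bandwidth selection by Hall and Wand (1988) and Lee et al. (2025). Limits of general plug-in procedures are known for scalar functionals (Bickel & Ritov, 2003; Jiao et al., 2018). To our knowledge, the minimax risk of two-step estimation of the function $f$ has not been determined.

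This paper gives three answers.

1. **The worst-case price is exactly a square root.** For every class of differences, the single-shot complexity term $H/n$, where $H$ is the metric entropy, can be replaced by $\sqrt{H/n}$ for a two-step estimator. No better general bound holds.
2. **The price for an individual class is given by a formula.** For classes closed under sign changes and shrinkage of coefficients, the two-step risk is, up to logarithms, the largest linear risk over those parts of the class that a bounded background density can imitate.
3. **The price is polynomial on standard classes.** This holds for spatially inhomogeneous Besov balls and for Barron classes. It also holds on the scale studied by Sugiyama et al. as soon as the smoothness is unknown.

Section 2 constructs the estimator and establishes the square-root law. Section 3 gives the formula for individual classes, Section 4 works out examples, and Section 5 concludes. Proofs are in the appendices.

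## 2 Two-Step Density-Difference Estimation

### 2.1 Problem Formulation and Single-Shot Benchmark

Let $\mu$ be a $\sigma$-finite measure with separable $L^2(\mu)$, such as Lebesgue measure on $\mathbb R^d$, and let $\|\cdot\|$ be the $L^2$-norm. Let $\mathcal P$ be the set of probability densities bounded by $2$. Other bounds are obtained by rescaling $\mu$. We observe independent i.i.d. samples $X$ from $p\in\mathcal P$ and $X'$ from $p'\in\mathcal P$, each of size $n\ge2$.

An estimator is **two-step** if
$$
\widehat f=A(X,U)-B(X',U),
$$
where $A$ and $B$ are arbitrary measurable $L^2$-valued maps and $U$ is a shared random seed independent of the data. The maps may be nonlinear, may be tuned on their own samples, and need not return densities. Joint data-driven tuning and nonlinear post-processing of the difference count as single-shot. Some restriction on the second step is necessary, since otherwise $A$ and $B$ could simply encode the samples.

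For a class $\mathcal F\subset L^2$ of functions bounded by $2$, put
$$
R(\widehat f;\mathcal F):=\sup\{\mathbb E\|\widehat f-(p-p')\|^2:\ p,p'\in\mathcal P,\ p-p'\in\mathcal F\}.
$$
Let $R_n^{\rm one}(\mathcal F)$ be the infimum of this risk over all estimators, and $R_n^{\rm two}(\mathcal F)$ its infimum over two-step estimators. The letters $c,C$ denote positive constants. They are absolute, except that in statements about wavelets and in Section 4 they may depend on the wavelet, the dimension and the parameters of the class.

Let $H(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net contained in $\mathcal F$. Minimizing the LSDD criterion over such a net gives the standard bound (see Appendix A.2)
$$
R_n^{\rm one}(\mathcal F)\le C\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{H(\varepsilon)}n\Big\}.\tag{1}
$$

It is not evident that a two-step estimator can even be uniformly consistent whenever (1) tends to zero. No structure is assumed for $p$ or $p'$, and the linear span of a net can have dimension exponential in $n$.

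### 2.2 Random-Walk Aggregation

We look for an approximation $a(p)$ of $p$ that can be estimated and that satisfies $a(p+g)\approx a(p)+g$ for every candidate difference $g$. The error $a(p)-p$ may then be large, because it cancels in the subtraction.

Let $\mathcal G\subset L^2$ be a countable set of functions bounded by $2$, with a positive probability mass function $w$. Write $[y]_T:=\max(-T,\min(T,y))$. A *word* $s$ is a finite sequence of letters $(g,\sigma)\in\mathcal G\times\{\pm1\}$. Define functions $h_s$ and a prior $\pi$ on words by
$$
h_\emptyset:=0,\qquad h_{s(g,\sigma)}:=[h_s+\sigma g]_{12},\qquad \pi(s):=\frac12\prod_{(g,\sigma)\text{ in }s}\frac{w(g)}4 .
$$
Thus $\pi$ describes a clipped random walk of geometric length whose steps are candidate differences.

For a distribution $\rho$ on words, let $h_\rho:=\mathbb E_{s\sim\rho}h_s$. Given $\lambda>0$, we set $A(X):=h_{\widehat\rho}$, where
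$$
\widehat\rho:=\operatorname*{argmin}_\rho\Big[\frac13\|h_\rho\|^2+\frac23\mathbb E_\rho\|h_s\|^2-\frac2n\sum_{i=1}^nh_\rho(x_i)+\lambda\,\mathrm{KL}(\rho\|\pi)\Big].\tag{2}
$$
The criterion is that of $Q$-aggregation (Dai et al., 2012). What is new is that, with this prior, it nearly commutes with translations by $\mathcal G$.

### 2.3 Theoretical Analysis

#### 2.3.1 Finite-Sample Error Bound

**Theorem 1.** *For all $p,p'\in\mathcal P$, with $f=p-p'$, the estimator (2) satisfies*
$$
\big(\mathbb E\|A(X)-A(X')-f\|^2\big)^{1/2}\le\inf_{g\in\mathcal G}\Big\{2\|f-g\|+\sqrt{8\lambda\log\frac4{w(g)}}\Big\}+\frac{42}{\sqrt{\lambda n}}.
$$
*If $p=p'$, the last term alone is an upper bound.*

Taking $w$ uniform on a net and optimizing $\lambda$ gives, for every class,
$$
R_n^{\rm two}(\mathcal F)\le C\inf_{\varepsilon>0}\Big\{\varepsilon^2+\sqrt{\frac{H(\varepsilon)+1}n}\Big\}.\tag{3}
$$
For convex classes, the two risks can be compared directly.

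**Corollary 2.** *Let $\mu$ be a probability measure and $\mathcal F$ a convex class of mean-zero functions bounded by $1/2$. For all $m,n\ge2$,*
$$
R_n^{\rm two}(\mathcal F)\le C\Big(R_m^{\rm one}(\mathcal F)+\frac1m+\frac{m\log m}n\Big).
$$

So if $m\ge\varepsilon^{-2}$ observations give $L^2$-accuracy $\varepsilon$ in a single shot, then $\varepsilon^{-2}m\log m$ observations give accuracy $O(\varepsilon)$ in two steps.

#### 2.3.2 Optimality

**Theorem 3.** *Let $L$ be an integer with $L\le n\le4^L$. There is a class $\mathcal F\ni0$ of at most $48^L$ functions on $[0,1]$ such that every two-step estimator satisfies*
$$
R(\widehat f;\mathcal F)\ge c\min\Big\{1,\frac{L}{n\,R(\widehat f;\{0\})}\Big\}.
$$
*In particular, $R_n^{\rm two}(\mathcal F)\ge c\sqrt{L/n}$.*

Hence the trade-off governed by $\lambda$ in Theorem 1 is unavoidable. Combining Theorem 3 with (1) and (3) gives the **square-root law**: on $[0,1]$, for $48n^3\le M\le e^n$,
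$$
\sup_{|\mathcal F|\le M}R_n^{\rm two}(\mathcal F)\asymp\sqrt{\frac{\log M}n},\qquad\text{whereas}\qquad\sup_{|\mathcal F|\le M}R_n^{\rm one}(\mathcal F)\le C\,\frac{\log M}n .
$$

## 3 Two-Step Minimax Risk of a Given Class

From now on $\mu$ is a probability measure. Let $\varphi_1,\dots,\varphi_N$ be bounded, orthonormal and of mean zero. We identify $\theta\in\mathbb R^N$ with the function $\sum_j\theta_j\varphi_j$. For $b\in[0,\infty)^N$, let $\mathrm{Box}(b):=\prod_j[-b_j,b_j]$, and let $\mathrm{Vert}(b)$ be its set of vertices.

A nonempty class $\mathcal F\subset\mathbb R^N$ is **solid** if $f\in\mathcal F$ implies $\mathrm{Box}(|f_1|,\dots,|f_N|)\subset\mathcal F$. Define
$$
\Lambda_n(\mathcal F):=\min_{V\subset\{1,\dots,N\}}\Big\{\sup_{f\in\mathcal F}\sum_{j\notin V}f_j^2+\frac{|V|}n\Big\}.
$$
For solid classes of functions bounded by $1$, two facts are classical (Donoho et al., 1990; Donoho & Johnstone, 1994). We use them only for comparison.

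- The minimax risk of *linear* estimators, $n^{-1}\sum_i\{k(\cdot,x_i)-k'(\cdot,x_i')\}$, is of order $\Lambda_n(\mathcal F)$.
- By Assouad's lemma and thresholding, the single-shot risk is $\sup_{f\in\mathcal F}\sum_j\min(f_j^2,1/n)$ up to logarithms. This is the largest value of $\Lambda_n$ over boxes contained in $\mathcal F$.

### 3.1 Linearization

All our lower bounds come from one lemma. It says that inside a box over which the background can vary, every two-step estimator faces the same bias–variance trade-off as a projection.

**Lemma 4.** *Let $\theta$ be uniform on $\mathrm{Box}(b)$, and suppose that*
$$
\mathbb E\int\big(|\theta(x)|-\tfrac18\big)_+\,d\mu(x)\le n^{-3}.\tag{4}
$$
*For every two-step estimator $\widehat f$ there is a set $V\subset\{1,\dots,N\}$ with the following properties.*

*(i) $R(\widehat f;\{0\})\ge|V|/(100n)$.*

*(ii) $R(\widehat f;\mathrm{Vert}(a))\ge\|a\|^2/100$ whenever $a$ vanishes on $V$, each nonzero $a_j$ is $b_j$ divided by a positive integer, and $\sum_ja_j|\varphi_j|\le1/8$.*

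*If $\sum_jb_j|\varphi_j|\le1/8$, these bounds hold with both densities restricted to $1+\mathrm{Box}(b)$.*

The proof combines averaging over translations, in the spirit of the Hunt–Stein theorem, with the Cramér–Rao inequality. Such inequalities were used to prove bias–variance trade-offs for a single sample by Low (1995) and by Derumigny and Schmidt-Hieber (2023).

### 3.2 Characterization

Let $\kappa\ge1$ satisfy
$$
\sum_j\langle p,\varphi_j\rangle^2\varphi_j^2\le\kappa\quad\text{a.e., for all }p\in\mathcal P.\tag{5}
$$
If $|\varphi_j|\le K$ for all $j$, as in the Fourier and Walsh systems, we may take $\kappa=2K^2$. For $J$ levels of compactly supported periodized wavelets, we may take $\kappa=CJ$.

The boxes that a bounded background can imitate, up to a logarithmic rescaling, are described by
$$
\mathcal B:=\Big\{b\in[0,\infty)^N:\int\exp\Big(\sum_jb_j^2\varphi_j^2\Big)d\mu\le e^3\Big\}.
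$$
Put
$$
W_n(\mathcal F):=\sup_{b\in\mathcal B}\Lambda_n\big(\mathcal F\cap\mathrm{Box}(b)\big).
$$

**Theorem 5.** *For every solid class $\mathcal F$ of functions bounded by $1$,*
$$
\frac{c\,W_n(\mathcal F)}{\log^2n}\le R_n^{\rm two}(\mathcal F)\le C\kappa\log^2(nN)\,W_n(\mathcal F).
$$
*The upper bound is attained by soft thresholding the empirical coefficients of each sample at deterministic thresholds.*

The three risks are thus the same expression, $\Lambda_n(\mathcal F\cap\mathrm{Box}(b))$, maximized over three nested families of boxes. Single-shot estimators face the boxes inside $\mathcal F$, two-step estimators face those given by $\mathcal B$, and linear estimators face all boxes.

### 3.3 Localized and Uniformly Bounded Systems

Define
$$
\Gamma_n(\mathcal F):=\min_{V,\ s\ge0}\Big\{\sup_{f\in\mathcal F}\ \min_{|I|\le s}\sum_{j\notin V\cup I}f_j^2+\frac{|V|}n+\sqrt{\frac sn}\Big\}.
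$$

**Corollary 6.** *Let $\mathcal F$ be as in Theorem 5.*

*(a) For $J$ levels of wavelets, $c\Lambda_n(\mathcal F)/J\le W_n(\mathcal F)\le\Lambda_n(\mathcal F)$.*

*(b) If $|\varphi_j|\le K$ for all $j$, then $W_n(\mathcal F)/4\le\Gamma_n(\mathcal F)\le CK\log(eN)\,W_n(\mathcal F)$.*

In a wavelet system, nonlinear two-step estimators therefore gain at most logarithms over linear ones. In a bounded system, each coefficient at a known location costs $1/n$, while $s$ coefficients at unknown locations cost $\sqrt{s/n}$. A single-shot estimator pays only $s/n$ for these, up to logarithms.

## 4 Examples

We work on the torus $[0,1]^d$.

### 4.1 Besov Balls

Fix a compactly supported periodized wavelet basis, $\alpha>0$ and $1\le r\le2$. Let $\mathcal F^\alpha_r$ consist of the mean-zero functions bounded by $1$ whose coefficients at each level $l$ have $\ell^r$-norm at most $2^{-l(\alpha+d/2-d/r)}$. For sufficiently regular wavelets, this coefficient condition defines a ball of $B^\alpha_{r,\infty}$. Put
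$$
\alpha':=\max\{\alpha-d/r+d/2,\ \alpha r/2\}.
$$

**Corollary 7.** *Every two-step estimator satisfies*
$$
R(\widehat f;\mathcal F_r^\alpha)\ge c\big(1+nR(\widehat f;\{0\})\big)^{-2\alpha'/d},\tag{6}
$$
*and $R_n^{\rm two}(\mathcal F_r^\alpha)\asymp n^{-2\alpha'/(2\alpha'+d)}$.*

If $\alpha>d/r-d/2$, then $H(\varepsilon)\le C\varepsilon^{-d/\alpha}$ (Edmunds & Triebel, 1996), so (1) gives the single-shot rate $n^{-2\alpha/(2\alpha+d)}$. This is polynomially faster whenever $r<2$. For $\alpha=r=d=1$, the two rates are $n^{-2/3}$ and $n^{-1/2}$. The known suboptimality of linear density estimators (Donoho et al., 1996) thus extends to every two-step estimator of a difference, including the difference of two wavelet thresholding estimators.

### 4.2 Unknown Smoothness

Sugiyama et al. study $r=2$. There $\alpha'=\alpha$, so two steps cost nothing if $\alpha$ is known. Now let $\beta>\alpha$. By (6), a two-step estimator that is rate-optimal on $\mathcal F_2^\beta$ has risk at least $cn^{-2\alpha/(2\beta+d)}$ on $\mathcal F_2^\alpha$. Hence no two-step estimator is optimal, even up to logarithms, for two different smoothness values.

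Conversely, a two-step estimator that is optimal on $\mathcal F_2^\alpha$ has worst-case risk of order $n^{-2\alpha/(2\alpha+d)}$ even when $p=p'$. The spurious differences that Sugiyama et al. observed for kernel density estimators at $p=p'$ therefore cannot be removed by choosing another rate-optimal density estimator.

### 4.3 Barron Classes

Let $(\varphi_j)$ be the real trigonometric system, with frequencies $\omega_j\in\mathbb Z^d\setminus\{0\}$. Let $\mathcal A^\alpha$ consist of the mean-zero functions with $\sum_j|\omega_j|^\alpha|f_j|\le1/\sqrt2$. For $\alpha=1$, this is the periodic version of the class that Barron (1993) introduced for neural networks.

**Corollary 8.** *For $0<\alpha<d/2$, the risk $R_n^{\rm two}(\mathcal A^\alpha)$ equals $n^{-(2\alpha+d)/(2\alpha+3d)}$ up to logarithmic factors.*

The table lists the exponents $\gamma$ of the risks $n^{-\gamma}$, in the parameter ranges above.

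| Class | Single-shot | Two-step | Linear |
|---|---|---|---|
| $\mathcal F^\alpha_r$ | $\frac{2\alpha}{2\alpha+d}$ | $\frac{2\alpha'}{2\alpha'+d}$ | $\frac{2\alpha'}{2\alpha'+d}$ |
| $\mathcal A^\alpha$ | $\frac{2\alpha+d}{2\alpha+2d}$ | $\frac{2\alpha+d}{2\alpha+3d}$ | $\frac{2\alpha}{2\alpha+d}$ |

On Barron classes, the two-step exponent stays above $1/3$ in every dimension and lies strictly between the other two.

## 5 Conclusions

Single-shot estimation of a density difference can be polynomially better than every two-step procedure. Its advantage is nevertheless limited to a square root in the complexity term. For solid classes, the advantage is determined by which differences the unknown background can imitate.

Three questions remain. The estimator (2) is not designed for efficient computation and need not be nonnegative, and we do not know whether either can be remedied in general. Theorem 5 leaves logarithmic gaps. For classes that are not solid, we have the sharp worst-case bound (3) but no class-by-class formula.

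## Appendix A: Technical Details of the Upper Bounds in Section 2

### A.1 Proof of Theorem 1

Let $P_n,P_n'$ be the empirical measures. Below, $u$ is either an empirical measure or an element of $L^2$, and $u(h)$ is the corresponding integral or inner product. For $\rho$ with finite $\mathrm{KL}(\rho\|\pi)$ and finite $\mathbb E_\rho\|h_s\|^2$, put
$$
J_u(\rho):=\tfrac13\|h_\rho\|^2+\tfrac23\mathbb E_\rho\|h_s\|^2-2u(h_\rho)+\lambda\mathrm{KL}(\rho\|\pi).
$$
For $u\in L^2$, also put
$$
\Phi_u(\rho):=J_u(\rho)+\|u\|^2=\tfrac13\|h_\rho-u\|^2+\tfrac23\mathbb E_\rho\|h_s-u\|^2+\lambda\mathrm{KL}(\rho\|\pi).
$$
Sublevel sets of $J_u$ have bounded KL divergence. They are therefore tight, and so relatively compact in $\ell^1$. Since $|h_s|\le12$, convergence of $\rho$ in $\ell^1$ implies uniform convergence of $h_\rho$. Fatou's lemma gives lower semicontinuity, so a minimizer $\rho_u$ exists. It is unique by strict convexity. Write $a(u):=h_{\rho_u}$, so that $A(X)=a(P_n)$.

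**Step 1: strong convexity.** For $\rho_t=(1-t)\rho_u+t\rho$, expansion gives
$$
\begin{aligned}
J_u(\rho_t)={}&(1-t)J_u(\rho_u)+tJ_u(\rho)-\tfrac{t(1-t)}3\|h_\rho-a(u)\|^2\\
&-\lambda\{(1-t)\mathrm{KL}(\rho_u\|\rho_t)+t\,\mathrm{KL}(\rho\|\rho_t)\}.
\end{aligned}
$$
Use $J_u(\rho_t)\ge J_u(\rho_u)$, divide by $t$, and let $t\downarrow0$. By lower semicontinuity of KL,
$$
J_u(\rho)-J_u(\rho_u)\ge\tfrac13\|h_\rho-a(u)\|^2+\lambda\mathrm{KL}(\rho\|\rho_u).\tag{7}
$$
Adding (7) for $(u,\rho_v)$ and for $(v,\rho_u)$ yields
$$
\tfrac23\|a(u)-a(v)\|^2+\lambda\mathrm{KL}(\rho_u\|\rho_v)\le2(u-v)\big(a(u)-a(v)\big).\tag{8}
$$
The minimizers for empirical measures are uniformly tight. Thus (8) shows that $a(P_n)$ is continuous in $(P_n(h_s))_s$ for the product topology, so $A$ is measurable.

For $u,v\in L^2$, (8) implies $\|a(u)-a(v)-\frac32(u-v)\|\le\frac32\|u-v\|$. Hence
$$
\|a(u)-a(v)-(u-v)\|\le2\|u-v\|.\tag{9}
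$$

**Step 2: sampling error.** Let $\xi:=P_n-p$. We change measure to the population minimizer $\rho_p$, as in the localization method of Catoni (2007). The variational formula for KL gives
$$
2\xi(a(P_n))\le\lambda\mathrm{KL}(\rho_{P_n}\|\rho_p)+\lambda\log\mathbb E_{s\sim\rho_p}e^{2\xi(h_s)/\lambda}.
$$
Insert this in (8), where the KL terms cancel. We have $\mathbb E\,\xi(a(p))=0$, and Hoeffding's lemma gives $\mathbb Ee^{t\xi(h_s)}\le e^{72t^2/n}$. By Jensen's inequality,
$$
\mathbb E\|a(P_n)-a(p)\|^2\le\frac{432}{\lambda n}.\tag{10}
$$

**Step 3: approximate equivariance.** Let $g\in\mathcal G$ and $\ell:=\log(4/w(g))$. Suppose that $u\in L^2$ and $v=u+g$ are both bounded by $4$. We claim that
$$
\|a(v)-a(u)-g\|^2\le8\lambda\ell.\tag{11}
$$
Draw $s\sim\rho_u$, and let $\rho'$ be the law of the word $s(g,+1)$. Then $\mathrm{KL}(\rho'\|\pi)=\mathrm{KL}(\rho_u\|\pi)+\ell$. Set
$$
y_s:=[h_s+g]_{12}-v,\qquad e_s:=h_s+g-[h_s+g]_{12},
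$$
and let $\bar y,\bar e$ be their means. Since $h_s-u=y_s+e_s$,
$$
\Phi_u(\rho_u)+\lambda\ell-\Phi_v(\rho')=\tfrac13\|\bar e\|^2+\tfrac23\mathbb E\|e_s\|^2+\tfrac23\mathbb E\langle e_s,2y_s+\bar y\rangle.
$$
At a point where $e_s>0$, we have $y_s=12-v$ and $\bar y\ge-12-v$, so $2y_s+\bar y\ge12-3v\ge0$. Symmetrically, $2y_s+\bar y\le0$ where $e_s<0$. The inner product is therefore nonnegative, and
$$
\Phi_v(\rho')+\|\bar e\|^2\le\Phi_u(\rho_u)+\lambda\ell.
$$
The same argument with $u,v$ exchanged and the letter $(g,-1)$ gives $\Phi_u(\rho_u)\le\Phi_v(\rho_v)+\lambda\ell$. Combining these two bounds with (7),
$$
\tfrac13\|h_{\rho'}-a(v)\|^2+\|\bar e\|^2\le2\lambda\ell.
$$
Since $a(u)+g=h_{\rho'}+\bar e$, the Cauchy–Schwarz inequality proves (11).

**Step 4: conclusion.** Write $A(X)-A(X')-f$ as
$$
\begin{aligned}
&\{a(P_n)-a(p)\}-\{a(P_n')-a(p')\}\\
&\quad+\{a(p)-a(p'+g)-(f-g)\}+\{a(p'+g)-a(p')-g\}.
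\end{aligned}
$$
Apply (10) to the first two terms, (9) to the third and (11) to the fourth, and note that $2\sqrt{432}<42$. If $p=p'$, the last two terms sum to zero. ∎

### A.2 Derivation of Eq. (1)

Let $\widehat g$ minimize $\|g\|^2-2(P_n-P_n')(g)$ over the net, and let $g_0$ be a net point within $\varepsilon$ of $f$. Put $\xi:=P_n-P_n'-f$ and $\widehat h:=\widehat g-g_0$. Then $\|\widehat g-f\|^2\le\varepsilon^2+2\xi(\widehat h)$, which implies
$$
\|\widehat h\|^2\le8\varepsilon^2+\{8\xi(\widehat h)-\|\widehat h\|^2\}.
$$
For fixed $h$ with $|h|\le4$ and for $|t|\le n/8$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{t\xi(h)}\le e^{4t^2\|h\|^2/n}$. Hence
$$
\mathbb E\exp\Big[\frac n{256}\{8\xi(h)-\|h\|^2\}\Big]\le1.
$$
Summing over the net and applying Jensen's inequality gives $\mathbb E\|\widehat h\|^2\le8\varepsilon^2+256H(\varepsilon)/n$. ∎

### A.3 Proof of Corollary 2

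Let $\varepsilon^2:=R_m^{\rm one}(\mathcal F)+1/m$ and $\delta:=4\varepsilon$. Consider a $\delta$-separated subset of $\mathcal F$ within distance $2\delta$ of some $f_0\in\mathcal F$. Take $p=1+f$ and $p'=1$. An estimator with risk at most $2\varepsilon^2$ identifies each member of this subset with probability at least $1/2$. Also, $\mathrm{KL}(1+f\|1+f_0)\le8\delta^2$. By Fano's inequality, the subset has at most $e^{Cm\varepsilon^2}$ members.

By convexity, shrinking towards $f_0$ gives the same bound when $\delta$ is replaced by any larger radius. Repeated halving from radius $1$ now gives $H(\delta)\le Cm\varepsilon^2\log m$. Apply (3) and $\sqrt{xy}\le x+y$. ∎

## Appendix B: Technical Details of the Lower Bounds

### B.1 Proof of Lemma 4

For $\theta\in\mathrm{Box}(b)$, define the density
$$
p_\theta:=1+[\theta]_{1/4}-\int[\theta]_{1/4}\,d\mu,
$$
where the function $\theta(x)$ is clipped pointwise. Its values lie in $[1/2,3/2]$. Write $A_j:=\langle A,\varphi_j\rangle$ and $B_j:=\langle B,\varphi_j\rangle$. All variances below are conditional on $U$, and a subscript indicates the sampling density. Put
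$$
v_j:=\mathbb E_{\theta,U}\big[\operatorname{Var}_{p_\theta}A_j+\operatorname{Var}_{p_\theta}B_j\big],\qquad V:=\Big\{j:v_j>\frac1{100n}\Big\}.
$$
The samples are independent, so the risk at $p=p'=p_\theta$, averaged over $\theta$, is at least $\sum_jv_j$. This proves (i).

**A prior for (ii).** For $a_j>0$, partition $[-b_j,b_j]$ into intervals of length $2a_j$, and let $m_j$ be the midpoint of the interval containing $\theta_j$. For $a_j=0$, let $m_j:=\theta_j$. Then $u:=\theta-m$ is uniform on $\mathrm{Box}(a)$ and independent of $m$.

Set $u_j':=u_j-a_j\operatorname{sgn}u_j$. The vector $u'$ is also uniform on $\mathrm{Box}(a)$, and $\operatorname{sgn}u_j'=-\operatorname{sgn}u_j$. Take the two densities to be $q:=p_m+u$ and $q':=p_m+u'$. Their values lie in $[1/3,2]$, and their difference $f$ lies in $\mathrm{Vert}(a)$.

Let $\bar R$ be the risk averaged over this prior. We may assume $\bar R<\infty$. Then
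$$
\mathbb E\langle\widehat f,f\rangle\ge\|a\|^2-\|a\|\sqrt{\bar R}.\tag{12}
$$
By independence of the samples, and since $q$ and $q'$ have the same law,
$$
\mathbb E\sum_j\big(\operatorname{Var}_qA_j+\operatorname{Var}_qB_j\big)\le\bar R.\tag{13}
$$

**Integration by parts.** Let $\alpha_j,\beta_j$ be the means of $A_j,B_j$ under $q$, given $U$. They are polynomials in $u$; write $\partial_j=\partial/\partial u_j$. The symmetry between $u$ and $u'$, followed by integration by parts, gives
$$
\begin{aligned}
\mathbb E[\langle\widehat f,f\rangle\mid m,U]&=\sum_ja_j\,\mathbb E_u[(\alpha_j+\beta_j)\operatorname{sgn}u_j]\\
&=\sum_ja_j\,\mathbb E_u[(\partial_j\alpha_j+\partial_j\beta_j)(a_j-|u_j|)]\\
&\le\sum_ja_j^2\,\mathbb E_u\big[|\partial_j\alpha_j|+|\partial_j\beta_j|\big].
\end{aligned}\tag{14}
$$

**Bounding the derivatives.** The score $S_j:=\sum_i\varphi_j(x_i)/q(x_i)$ has mean zero and variance at most $3n$. It satisfies $a_j|S_j|\le3n/8$. With tildes denoting an independent copy of the sample,
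$$
\partial_j\alpha_j=\operatorname{Cov}_q(A_j,S_j)=\tfrac12\,\mathbb E_{q^{\otimes2n}}\big[(A_j-\widetilde A_j)(S_j-\widetilde S_j)\big].
$$
Split $q^{\otimes2n}$ into $\min(q^{\otimes2n},p_\theta^{\otimes2n})$ and a remainder. The remainder has mass $\Delta\le n\|q-p_\theta\|_1$. The Cauchy–Schwarz inequality on each part gives
$$
a_j|\partial_j\alpha_j|\le a_j\sqrt{3n\operatorname{Var}_{p_\theta}A_j}+n\sqrt{\Delta\operatorname{Var}_qA_j}.\tag{15}
$$
The same bound holds for $\beta_j$ and $B_j$.

Since $|u(x)|\le1/8$, we have pointwise
$$
\big|[m]_{1/4}+u-[\theta]_{1/4}\big|\le(|m|-\tfrac14)_++(|\theta|-\tfrac14)_+\le2(|\theta|-\tfrac18)_+ .
$$
Centering at most doubles the $L^1$-norm, so (4) gives $\mathbb E\Delta\le4/n^2$.

Insert (15) in (14) and average. Using Cauchy–Schwarz, (13), and the fact that $a$ vanishes on $V$, we get
$$
\mathbb E\langle\widehat f,f\rangle\le\sum_ja_j^2\sqrt{6nv_j}+2n\|a\|\sqrt{\bar R\,\mathbb E\Delta}\le\tfrac14\|a\|^2+4\|a\|\sqrt{\bar R}.
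$$
Together with (12), this gives $\sqrt{\bar R}\ge3\|a\|/20$, which proves (ii). If $\sum_jb_j|\varphi_j|\le1/8$, no clipping occurs, and all densities used lie in $1+\mathrm{Box}(b)$. ∎

### B.2 Proof of Theorem 3

For $1\le t\le n$, divide $[0,1]$ into $N=tL$ equal intervals. Let $\varphi_j$ be the normalized Haar function of the $j$-th interval, and let $b_j:=1/(8\sqrt N)$. Split the indices into $t$ groups of size $L$. Let $\mathcal F_t$ consist of the vectors supported in one group with entries in $\{0,\pm b_j\}$. The union $\mathcal F:=\bigcup_{t\le n}\mathcal F_t$ has at most $n^23^L\le48^L$ members.

Let $R_0:=R(\widehat f;\{0\})$. If $R_0\ge L/200$, the claim follows from $0\in\mathcal F$. Otherwise $t:=\lfloor200nR_0/L\rfloor+1$ is at most $n$, and Lemma 4(i) gives $|V|<N/2$. Some group then has at least $L/2$ indices outside $V$. Let $a$ equal $b$ on these indices and vanish elsewhere. Lemma 4(ii) gives
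$$
R(\widehat f;\mathcal F)\ge\frac1{12800\,t}\ge c\min\Big\{1,\frac L{nR_0}\Big\}.
$$
The last assertion follows from $R_0\le R(\widehat f;\mathcal F)$ and $L\le n$. ∎

## Appendix C: Technical Details of the Characterization in Section 3

Write $W:=W_n(\mathcal F)$. Every sign change of $f\in\mathcal F$ is bounded by $1$, so
$$
\sum_j|f_j||\varphi_j|\le1\quad\text{a.e.}\tag{16}
$$
In particular $(|f_j|)_j\in\mathcal B$. Evaluating $\Lambda_n$ on this box gives
$$
\sum_j\min(f_j^2,1/n)\le W.\tag{17}
$$

### C.1 Lower Bound in Theorem 5

Fix $b\in\mathcal B$ and put $D:=8(3\log n+4)$. For $\theta$ uniform on $\mathrm{Box}(b)$, Hoeffding's lemma gives $\mathbb E\int e^{|\theta|}d\mu\le2e^3$. Since $(y/D-1/8)_+\le e^{y-D/8}$, the vector $b/D$ satisfies (4). Let $V$ be the set that Lemma 4 provides for $b/D$. Then $|V|/n\le100R(\widehat f;\mathcal F)$.

For $f\in\mathcal F\cap\mathrm{Box}(b)$, put $a_j:=b_j/(D\lceil b_j/|f_j|\rceil)$ if $j\notin V$ and $f_j\ne0$, and put $a_j:=0$ otherwise. Off $V$ we have $|f_j|/(2D)\le a_j\le|f_j|/D$. Solidity gives $\mathrm{Vert}(a)\subset\mathcal F$, and (16) gives $\sum_ja_j|\varphi_j|\le1/8$. Thus Lemma 4(ii) yields
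$$
\sum_{j\notin V}f_j^2\le400D^2R(\widehat f;\mathcal F).
$$
Therefore $\Lambda_n(\mathcal F\cap\mathrm{Box}(b))\le500D^2R(\widehat f;\mathcal F)$. ∎

### C.2 Upper Bound in Theorem 5

If $W<1/n$, then (17) gives $\|f\|^2\le W$ on $\mathcal F$, and the zero estimator suffices. Assume $W\ge1/n$, and put $k:=4nW$ and $\ell:=\log(eN)$.

**Choice of thresholds.** We use a greedy packing argument with multiplicative weights (see Arora et al., 2012). Start from $b=0$. At each stage, let $V$ be the support of $b$, let $S:=\sum_jb_j^2\varphi_j^2$, and let $\nu$ be the probability measure proportional to $e^Sd\mu$. Put
$$
\tau_j:=0\quad(j\in V),\qquad\tau_j:=\Big(k\int\varphi_j^2\,d\nu\Big)^{-1/2}\quad(j\notin V).
$$
Stop if $|V|\ge k$, or if
$$
\sup_{f\in\mathcal F}\sum_j\min(f_j^2,\tau_j^2)\le4\ell W.\tag{18}
$$
Otherwise, take an $f$ violating (18), and sort the numbers $\min(|f_j|,\tau_j)$ as $y_1\ge y_2\ge\cdots$. Since $\sum_{m\le N}1/m\le\ell$, some $m$ satisfies $my_m^2>4W$. Let $G$ be the indices of the $m$ largest numbers. This group is disjoint from $V$. Set $b_j:=y_m$ for $j\in G$, and continue. Each stage enlarges $V$, so the process stops.

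The increment $S_G:=y_m^2\sum_{j\in G}\varphi_j^2$ satisfies $S_G\le1$ by (16), and $\int S_G\,d\nu\le|G|/k$ by the definition of $\tau_j$. As $e^x\le1+2x$ on $[0,1]$, the quantity $\log\int e^Sd\mu$ increases by
$$
\log\int e^{S_G}d\nu\le\min\{1,2|G|/k\}.
$$
It is at most $2$ before the last increment, since $|V|<k$ at that time. It is therefore at most $3$ at the end, so the final $b$ lies in $\mathcal B$.

Suppose that $|V|\ge k$ at the end. Any index set $V^*$ either has at least $k/2=2nW$ elements, or misses more than half of some group $G$. In the second case, the vector $b\mathbf 1_G\in\mathcal F\cap\mathrm{Box}(b)$ has squared norm above $2W$ outside $V^*$. Thus $\Lambda_n(\mathcal F\cap\mathrm{Box}(b))\ge2W$, contradicting the definition of $W$.

The process therefore ends with $|V|<k$ and (18). For $p\in\mathcal P$, write $p_j:=\langle p,\varphi_j\rangle$. By (5),
$$
\#\{j\notin V:p_j^2>\kappa\tau_j^2\}\le\frac k\kappa\int\sum_jp_j^2\varphi_j^2\,d\nu\le k.\tag{19}
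$$

**The estimator.** Let $z:=C_0\log(nN)/\sqrt n$, where $C_0$ is a large absolute constant. Put
$$
T_j:=\sqrt\kappa\,\tau_j+z,\qquad\eta_j(x):=x-[x]_{T_j},\qquad\mathcal J:=\{j:\|\varphi_j\|_\infty\le\sqrt n\}.
$$
Apply to both samples the map
$$
A(X):=1+\sum_{j\in\mathcal J}\eta_j\big(P_n(\varphi_j)\big)\varphi_j .
$$

**Sampling error.** For $j\in\mathcal J$, the error $\xi_j:=P_n(\varphi_j)-p_j$ satisfies $\mathbb E\xi_j^2\le2/n$ and $|\xi_j|\le2\sqrt n$. Bernstein's inequality gives $\Pr(|\xi_j|>z)\le(nN)^{-2}$.

The quantity $|\eta_j(p_j+\xi_j)-\eta_j(p_j)|$ is always at most $|\xi_j|$. It vanishes if $p_j^2\le\kappa\tau_j^2$ and $|\xi_j|\le z$. By (19), at most $2k$ indices violate the first condition. Hence
$$
\mathbb E\sum_{j\in\mathcal J}\{\eta_j(p_j+\xi_j)-\eta_j(p_j)\}^2\le\frac{4k+4}n\le20W.
$$

**Approximation error.** For $j\in\mathcal J$,
$$
\{\eta_j(p_j)-\eta_j(p_j')-f_j\}^2\le\min(f_j^2,4T_j^2)\le8\kappa\min(f_j^2,\tau_j^2)+8nz^2\min(f_j^2,1/n).
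$$
For $j\notin\mathcal J$, (16) gives $f_j^2\le1/n$. By (17) and (18), the total squared approximation error is at most $C\kappa\log^2(nN)W$. ∎

The argument is coordinatewise. It therefore also applies when only the projection of $p-p'$ onto the span of the $\varphi_j$ belongs to $\mathcal F$, provided the squared norm of the remainder is added to the bound.

### C.3 Proof of Corollary 6

(a) At level $l$, wavelets satisfy $\|\varphi_j\|_1\le C2^{-ld/2}$ and $\sum_j|\varphi_j|\le C2^{ld/2}$. The vector with entries $b_j=c2^{-ld/2}/\sqrt J$ therefore lies in $\mathcal B$, and $\mathcal F/(C\sqrt J)\subset\mathcal F\cap\mathrm{Box}(b)$. Now use $\Lambda_n(\mathcal F/T)\ge\Lambda_n(\mathcal F)/T^2$ for $T\ge1$. The upper bound is immediate.

(b) By Jensen's inequality, $\sum_jb_j^2\le3$ for $b\in\mathcal B$. Given $V$ and $s\ge1$, add to $V$ the indices with $b_j^2>1/\sqrt{sn}$. There are at most $3\sqrt{sn}$ of them. On $\mathrm{Box}(b)$, any $s$ of the remaining coordinates have squared norm at most $\sqrt{s/n}$. Together with the immediate case $s=0$, this proves $W\le4\Gamma_n$.

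Conversely, if $W<1/n$, then $\Gamma_n\le\sup_f\|f\|^2\le W$. Otherwise take $V$ and $\tau$ from Appendix C.2. Off $V$ we have $\tau_j^2\ge1/(kK^2)$. By (18), each $f\in\mathcal F$ has at most $s:=\lfloor4\ell WkK^2\rfloor$ indices $j\notin V$ with $|f_j|>\tau_j$. Its other coordinates off $V$ have squared norm at most $4\ell W$. Hence $\Gamma_n\le(4\ell+4+4K\sqrt\ell)W$. ∎

## Appendix D: Derivation of the Rates in Section 4

### D.1 Proof of Corollary 7

For the coefficient vector $\theta$ at level $l$, we have $\|\theta\|_{\ell^\infty}\le C2^{-ld/2}$. Therefore
$$
\|\theta\|_{\ell^2}^2\le\min\big\{\|\theta\|_{\ell^r}^2,\ \|\theta\|_{\ell^\infty}^{2-r}\|\theta\|_{\ell^r}^r\big\}\le C2^{-2l\alpha'}.
$$
Projecting each empirical measure onto the levels below $l$ thus gives risk at most $C(2^{-2l\alpha'}+2^{ld}/n)$. Optimizing $l$ proves the upper bound.

For the lower bound, apply Lemma 4 to the $N\asymp2^{ld}$ wavelets of level $l$, with $b_j=c2^{-ld/2}$. Choose the smallest $l$ for which $N>200nR(\widehat f;\{0\})$. Then $|V|<N/2$. Choose $a$, supported outside $V$, as follows.

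- If $\alpha\ge d/r$, use one entry of order $2^{-l(\alpha+d/2-d/r)}$.
- If $\alpha<d/r$, use a number of entries of order $2^{l(d-\alpha r)}$, each of order $2^{-ld/2}$.

With small enough constants, and after rounding each entry down to $b_j$ divided by an integer, we have $\mathrm{Vert}(a)\subset\mathcal F_r^\alpha$ and $\|a\|^2\ge c2^{-2l\alpha'}$. Since $2^{ld}\le C(1+nR(\widehat f;\{0\}))$, Lemma 4(ii) gives (6). The minimax lower bound follows because $0\in\mathcal F_r^\alpha$. ∎

### D.2 Proof of Corollary 8

Discard the frequencies with $|\omega_j|>2n^{1+1/\alpha}$. This leaves a solid subclass with $4n\le N\le n^C$, and the discarded part has squared norm at most $n^{-2}$. By Theorem 5, the remark ending Appendix C.2, and Corollary 6(b), it suffices to compute $\Gamma_n$ for this subclass. We may assume $|V|,s\le n$.

If $V$ consists of the $m$ lowest frequencies, the other coefficients have $\ell^1$-norm at most $Cm^{-\alpha/d}$. After the $s$ largest of them are removed, their squared $\ell^2$-norm is at most $Cm^{-2\alpha/d}/(s+1)$.

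Conversely, given any $V$ and $s$, put $m:=|V|+2s+1$. Among the $m$ lowest frequencies, choose $2s+1$ outside $V$ and give each the coefficient $cm^{-\alpha/d}/(2s+1)$. Removing any $s$ of them leaves squared norm at least $cm^{-2\alpha/d}/(s+1)$. Since $s/n\le\sqrt{s/n}$, we obtain
$$
\Gamma_n\asymp\min_{m\ge1,\ s\ge0}\Big\{\frac{m^{-2\alpha/d}}{s+1}+\frac mn+\sqrt{\frac sn}\Big\}.
$$
For $s\ge1$, the expression in braces is at least
$$
c\big\{(m^{-2\alpha/d}/n)^{1/3}+m/n\big\}\ge c\,n^{-(2\alpha+d)/(2\alpha+3d)}.
$$
This order is attained at $m\asymp n^{2d/(2\alpha+3d)}$ and $s\asymp n^{(d-2\alpha)/(2\alpha+3d)}$. For $s=0$, the minimum has order $n^{-2\alpha/(2\alpha+d)}$, which is larger because $\alpha<d/2$. ∎
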